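# The Optimal Leading Constant of PAC Learning for Episodic Tasks with Acyclic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many episodes are needed to compute, with probability $1-\delta$, an $\varepsilon$-optimal policy for an unknown Markov Decision Process with an acyclic state space. The best available results give this number up to an unspecified constant factor. We determine the constant. For large tasks with $H$ stages, $S$ states per stage, $A\ge2$ actions per state and rewards in $[0,1]$, the minimax number of episodes at high confidence is
$$\Big(\frac16+o(1)\Big)\,\frac{S(A-1)H^3}{\varepsilon^2}\,\ln\frac1\delta .$$
A polynomial-time algorithm with a deterministic episode budget attains this value when $\varepsilon$ is polynomially small. A sequential variant attains it in expectation for every $\varepsilon=o(H)$, as $\delta\to0$. Both upper bounds are proved for arbitrary acyclic state spaces, with no reachability assumption.

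**Keywords:** Markov Decision Processes, PAC Learning, Minimax Sample Complexity, Optimal Design, Ranking & Selection

## 1 Introduction

An agent repeats a task that starts at a fixed state and moves forward through $H$ layers of states. Each action yields a random reward of magnitude at most $\bar v$ and a random successor state. The agent knows the layers, the available actions and $\bar v$. From the episodes it observes, it must select a policy whose expected total reward is within $\varepsilon$ of the optimum, with probability at least $1-\delta$. In applications such as disassembly planning, every episode consumes a physical unit, so the number of episodes is the main cost.

Let $\mathcal A(x)$ be the action set of state $x$, and let $D=\sum_x|\mathcal A(x)|$. For $x$ in layer $l\in\{0,\dots,H-1\}$ put $\bar v(x)=(H-l)\bar v$, and put $B=H\bar v$. The main theorem of Reveliotis and Bountourelis [15] solves the problem with $\sigma\lceil \underline q^{-1}\ln(2\sigma/\delta)\rceil$ episodes, where $\sigma=O(DH^2B^2\varepsilon^{-2}\ln(D/\delta))$. It assumes that the agent knows a route to every state that succeeds with probability at least $\underline q$.

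Later work removed this assumption and lowered the bound [4, 2, 14]. It is usually stated for $S$ states per layer, $A$ actions per state and rewards in $[0,1]$. Domingues et al. [5] proved the lower bound $\Omega(SAH^3\varepsilon^{-2}\ln(1/\delta))$. Zhang et al. [17] matched it up to logarithmic factors for all $\varepsilon$. The closest result to ours is that of Zamir et al. [16], who obtain
$$O\Big(\frac{SAH^3\ln(2/\delta)}{\varepsilon^2}+\frac{H^2\ln^2(2/\delta)}{\varepsilon^2}+H^3S^3A\ln^4(eHSA)\ln\frac2\delta\Big).$$
This is optimal up to a constant factor when $\varepsilon$ is polynomially small and $\delta\ge e^{-SAH}$. Sharp constants are known for two neighbouring problems. Hassidim, Kupfer and Singer [7] reach $\frac{n}{2\varepsilon^2}\ln\frac1\delta$ for selection among $n$ arms. Kone and Jamieson [12] attain the instance-dependent rate for $\varepsilon=0$ and $\delta\to0$, which is defined implicitly by a max-min program.

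The objective of this paper is to find the minimax constant for acyclic tasks. It is governed by
$$W=B^2+\sum_x\big(|\mathcal A(x)|-1\big)\,\bar v(x)^2\ \le\ DB^2 .$$
Theorem 1 gives an efficient algorithm whose budget, for an absolute constant $C$, is at most
$$\Big[\,2W+\frac{C\,DB^2}{\min\{D,\ln(1/\delta)\}^{1/6}}\Big]\frac{\ln(1/\delta)}{\varepsilon^2}+D^C\ln\frac1\delta. \tag{1}$$
In particular, the $\ln^2(1/\delta)$ term of [16] disappears. Theorem 2 treats every fixed $\varepsilon$. Theorem 3 shows that $2W$ is asymptotically optimal, including its discount of one action per state.

Sections 2 and 3 fix the model, the criterion and the standard tools. Section 4 develops the algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2 A formal description of the learning problem

The state set $X$ is partitioned into non-empty layers $X^0=\{x^0\},X^1,\dots,X^{H-1}$. The action sets are disjoint, and $x(a)$ denotes the state of action $a$. Executing $a$ produces a fresh sample $(r,y)$ from an unknown distribution. Here $|r|\le\bar v$, and $y$ lies in any later layer. From the last layer, $y$ is an end marker $\bot$, at which all functions of the state vanish.

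We write $r_a$ for the mean reward, $P_a(y)$ for the transition probabilities, and $P_aV=\sum_yP_a(y)V(y)$. We assume $D\ge2$. Note that $H\le|X|\le D$.

A Markov policy $\nu$, possibly randomized, has a value function $V^\nu$. It also has a *flow*: the probabilities $d^\nu(a)$ and $d^\nu(x)$ that an episode uses $a$ or visits $x$. The flows form a polytope, over which dynamic programming maximizes linear functions. A flow $\mu$ is realized by the policy that picks $a$ with probability $\mu(a)/\mu(x(a))$, and acts arbitrarily where $\mu(x)=0$. For any function $V$, telescoping gives
$$V^\nu(x^0)-V(x^0)=\sum_a d^\nu(a)\,[\,r_a+P_aV-V(x(a))\,]. \tag{2}$$

Fix a deterministic policy $\pi^*$ that is optimal at every state, with value $V^*$ and flow $d^*$. Put $\Delta_a=V^*(x(a))-r_a-P_aV^*\ge0$. Then
$$\mathtt{err}(\pi):=V^*(x^0)-V^\pi(x^0)=\sum_ad^\pi(a)\Delta_a .$$

## 3 Efficient PAC learnability and its cost

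**Definition 1:** An algorithm is *$(\varepsilon,\delta)$-PAC* if, in every environment, it returns with probability at least $1-\delta$ a deterministic policy with $\mathtt{err}\le\varepsilon$. Its *budget* is a deterministic bound on the number of episodes it uses. It is *efficient* if its number of operations is polynomial in $D$, $B/\varepsilon$ and $1/\delta$. Throughout, $\delta\in(0,1/2)$. ⋄

This is the notion of [15] with the parameter $1/\underline q$ removed. Until Section 5, and outside the statements of the theorems, we rescale so that $B=1$, and we write $w_x=\bar v(x)^2\le1$. The letter $C$ denotes absolute constants. We regard the outcomes of each action as drawn in advance, independently across actions.

We use five standard facts. See [3] for the underlying concentration inequalities.

**(F1)** The mean $\hat p$ of $n$ independent Bernoulli($p$) variables satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/n}$, except with probability $2e^{-\ell}$. This is the Chernoff bound together with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

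Let $(\hat r_a,\hat P_a)$ be the empirical estimates from $n$ outcomes of $a$, and let $c=\min\{1,\ell/n\}$. By (F1), Cauchy–Schwarz and Hoeffding's inequality, except with probability $4De^{-\ell}$,
$$\max_y\Big|\sqrt{\hat P_a(y)}-\sqrt{P_a(y)}\Big|\le\sqrt c,\qquad |\hat r_a-r_a|+\|\hat P_a-P_a\|_1\le4\sqrt{Dc}. \tag{3}$$
For $n=0$ we take any admissible estimates, and (3) holds with $c=1$. We often use that, for $\kappa\in(0,1]$,
$$|\sqrt{p'}-\sqrt p|\le\sqrt c\quad\Longrightarrow\quad p'\le(1+\kappa)p+2c/\kappa. \tag{4}$$

**(F2)** For finitely many adapted variables $Y_t\in[0,R]$, we have $\sum_tE[Y_t\mid\text{past}]\le2\sum_tY_t+2R\ell$, except with probability $e^{-\ell}$.

**(F3)** Let $Z_n$ be the mean of $n$ i.i.d. centered variables with variance $\sigma^2$ and magnitude at most 2. Then
$$\Pr\Big\{\sup_{n'\ge n}Z_{n'}>t\Big\}\le\exp\Big(-\frac{nt^2}{2(\sigma^2+2t/3)}\Big).$$
This is Bernstein's bound combined with Doob's inequality for the reverse martingale $Z_n$.

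**(F4)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2\ell}$ with probability at most $e^{-\ell}$.

**(F5)** Given $k$ distributions on $[-1,1]$, $\lambda\le1$ and $\ell\ge1$, Median Elimination [6] draws at most $Ck\ell/\lambda^2$ samples. Except with probability $e^{-\ell}$, it returns a distribution whose mean is within $\lambda$ of the largest.

## 4 Developing PAC algorithms with the optimal leading constant

The following observation motivates the construction. The proofs do not rely on it.

**Observation 1:** A learner can err by underestimating $\pi^*$ or by overestimating a poor policy. The second error is cheap to repair, because executing the apparently best policy exposes it. Almost all episodes, and almost all of the tolerance $\varepsilon$, should therefore be spent on the first error. With $K$ episodes of flow $\mu$, the best attainable variance for estimating $V^*(x^0)$ is
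$$\frac1K\sum_a\frac{d^*(a)^2\sigma_a^2}{\mu(a)},$$
where $\sigma_a^2$ is the variance of $r+V^*(y)$ under $a$ [8]. We need one flow that keeps this sum below about $W$, whichever policy is optimal. ⋄

Screening everything once and then examining a few finalists is also the plan of [7] for bandits.

### 4.1 Establishing the sampling flow

We maximize a logarithmic barrier by Frank–Wolfe steps, as in optimal design [11] and in the exploration method of Li et al. [13]. The new elements are the negative state term in the barrier and Lemma 2, which together produce the factor $|\mathcal A(x)|-1$.

In this subsection $\tilde P$ is a known transition model, with flows $\tilde d$. Given a flow $\mu$ of $\tilde P$ and a deterministic policy $\pi$, put
$$\rho_a=\tilde d^\pi(a)/\mu(a),\qquad \rho_x=\tilde d^\pi(x)/\mu(x),$$
with $0/0=0$. Note that $\rho_{\pi(x)}\ge\rho_x$, and that $\rho_a=0$ for the actions not chosen by $\pi$.

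**Lemma 1** *Let $\gamma\in(0,1]$ and $U=W+2\gamma D$. There is a flow $\mu$ of $\tilde P$, positive on all reachable actions, such that every deterministic $\pi$ satisfies*
$$1+\sum_xw_x(\rho_{\pi(x)}-\rho_x)+\gamma\sum_a\rho_a\le U. \tag{5}$$
*It can be computed in time polynomial in $D$, $1/\gamma$ and $\ln(1/p)$, where $p$ is the least positive entry of $\tilde P$.*

**Proof:** Delete the unreachable states, which can only decrease $W$ and $D$. On positive flows define
$$F(\mu)=\sum_a(w_{x(a)}+\gamma)\ln\mu(a)-\sum_xw_x\ln\mu(x).$$
Then $F\le0$, since $\mu(a)\le\mu(x(a))\le1$. The flow of the uniform policy has $F\ge-2DH\ln(D/p)$. The left side of (5) equals $1+g$, where $g=\langle\nabla F(\mu),\tilde d^\pi\rangle$. Also, $\langle\nabla F(\mu),\mu\rangle=W-1+\gamma D$.

Start from the uniform policy, and maximize $g$ over $\pi$ by dynamic programming. Suppose that $g>U-1$. Since $W\le D$, we get $g-\langle\nabla F(\mu),\mu\rangle\ge\gamma g/3$. We also have $|\rho_a-1|\le g/\gamma$.

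Replace $\mu$ by $(1-\alpha)\mu+\alpha\tilde d^\pi$, with $\alpha=\gamma^3/(12Dg)$. Using $t-t^2\le\ln(1+t)\le t$ for $t\ge-1/2$, we see that $F$ increases by at least
$$\frac{\alpha\gamma g}3-\frac{2D\alpha^2g^2}{\gamma^2}=\frac{\gamma^4}{72D}.$$
Hence (5) holds after polynomially many steps. ⋄

**Lemma 2** *Let $\mu$ be as in Lemma 1, let $\pi$ be deterministic, and let $\theta>0$. Let $\Psi_x$, $x\in X$, be smooth functions with $\Psi_x(0)=\Psi_x'(0)=0$ and $0\le\Psi_x''\le w_x$. Then*
$$\sum_a\mu(a)\Big[\Psi_{x(a)}(\theta\rho_a)-\sum_y\tilde P_a(y)\Psi_y(\theta\rho_a)\Big]\le\frac{\theta^2U}2 .$$

**Proof:** For a reachable $y\ne x^0$, the weights $\mu(a)\tilde P_a(y)/\mu(y)$ sum to one over $a$, and they average $\rho_a$ to $\rho_y$. By Jensen's inequality, and because $\mu(x^0)=\rho_{x^0}=1$, the left side is at most
$$\Psi_{x^0}(\theta)+\sum_x\big[\mu(\pi(x))\Psi_x(\theta\rho_{\pi(x)})-\mu(x)\Psi_x(\theta\rho_x)\big].$$
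The first term is at most $\theta^2/2$. A bracket vanishes if $\tilde d^\pi(x)=0$. Otherwise it equals
$$\theta\,\tilde d^\pi(x)\,[\phi(\theta\rho_{\pi(x)})-\phi(\theta\rho_x)],\qquad \phi(s)=\Psi_x(s)/s.$$
Now $\phi'(s)=s^{-2}\int_0^st\,\Psi_x''(t)\,dt\le w_x/2$, and $\tilde d^\pi(x)\le1$. So the bracket is at most $\frac12\theta^2w_x(\rho_{\pi(x)}-\rho_x)$, and (5) completes the proof. ⋄

### 4.2 Establishing a pilot model

The model $\tilde P$ comes from a short exploration. The reward of order $1/n$ follows [14], and flow estimates of relative accuracy appear in [13].

**Lemma 3** *Suppose that $|\sqrt{P'_a(y)}-\sqrt{P_a(y)}|\le\sqrt{c_a}\le1$ for all $a,y$. Let a Markov policy have flows $d$ and $d'$ under $P$ and $P'$. Put $\omega=\sum_ad(a)c_a$ and $\omega'=\sum_ad'(a)c_a$. Then*
$$\omega'\le9D^3\omega,\qquad \big|\sqrt{d'(a)}-\sqrt{d(a)}\big|\le12D^4\sqrt\omega\quad\text{for all }a.$$

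**Proof:** Let $f\ge0$ be a reward on actions whose total along any path is at most $R$. Let $h\le R$ be its value function under $P'$. For $0<\kappa\le1/H$, (4) gives $P'_ah\le(1+\kappa)P_ah+2DRc_a/\kappa$. Unrolling this inequality yields
$$\sum_ad'(a)f(a)\le(1+\kappa)^H\Big(\sum_ad(a)f(a)+\frac{2DR\,\omega}\kappa\Big).$$
The choice $f=c$, $R=H$, $\kappa=1/H$ proves the first claim.

Next let $f$ be the indicator of $a$, with $R=1$ and $\kappa=H^{-1}\min\{1,\sqrt{\omega/d(a)}\}$. If $\omega=0$, let $\kappa\to0$ instead. Since $(1+\kappa)^H\le1+2H\kappa\le3$,
$$d'(a)\le d(a)+2\sqrt{\omega d(a)}+6D^2\max\big\{\omega,\sqrt{\omega d(a)}\big\}\le\big(\sqrt{d(a)}+4D^2\sqrt\omega\big)^2 .$$
For the reverse inequality, exchange the two models and use the first claim. ⋄

**Lemma 4** *Let $\eta,\delta'\in(0,1)$. From $M=\lceil(D\ln(e/\eta))^C\eta^{-2}\ln(e/\delta')\rceil$ episodes one can efficiently compute an empirical model $(\tilde r,\tilde P)$ with the following property. With probability at least $1-\delta'$, every Markov policy $\nu$ satisfies*
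$$\max_a\Big|\sqrt{\tilde d^\nu(a)}-\sqrt{d^\nu(a)}\Big|\le\eta,\qquad\sum_a\tilde d^\nu(a)\big(|\tilde r_a-r_a|+\|\tilde P_a-P_a\|_1\big)\le\eta. \tag{6}$$

**Proof:** Put $\ell=\ln(8D^2M/\delta')$. Except with probability $\delta'/2$, (3) holds for all actions and all $n\le M$.

Before episode $t$, let $c_t(a)=\min\{1,\ell/n_t(a)\}$, where $n_t(a)$ counts the earlier executions of $a$. Execute a policy that maximizes the expected total of $c_t$ in the current empirical model. The numbers $\omega_t=\max_\nu\sum_ad^\nu(a)c_t(a)$ do not increase with $t$. By Lemma 3, applied in both directions, the executed policy collects at least $\omega_t/(81D^6)$ in true expectation.

An action occurs at most once per episode, so over the whole run it contributes at most $2\ell\ln(eM/\ell)$. By (F2), except with a further probability $\delta'/2$,
$$M\omega_{M+1}\le CD^7\ell\ln(eM/\ell).$$
The stated $M$ therefore gives $12D^4\sqrt{\omega_{M+1}}\le\eta$.

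Let $(\tilde r,\tilde P)$ be the final empirical model. Lemma 3 gives the first part of (6). By (3), Cauchy–Schwarz and Lemma 3, the sum in the second part is at most $4\sqrt{DH\cdot9D^3\omega_{M+1}}\le\eta$. ⋄

### 4.3 Establishing the PAC property

Figure 1 states the algorithm.

> **Parameters**
>
> $\Lambda=\ln(6/\delta)$, $\quad\gamma=\min\{D,\Lambda\}^{-1/6}$, $\quad U=W+2\gamma D$, $\quad\lambda=\gamma\varepsilon$,
>
> $K=\lceil2U\Lambda/\varepsilon^2\rceil$, $\quad k=\lceil\gamma^3D\rceil$, $\quad T=\lceil\gamma\Lambda/\varepsilon^2\rceil$.
>
> **I. Pilot.** Apply Lemma 4 with $\eta=\varepsilon^{7/8}$ and $\delta'=\delta/6$. Compute the flow $\mu$ of Lemma 1 for $\tilde P$.
>
> **II. Screening.** Execute the policy that realizes $\mu$ for $K$ episodes.
>
> **III. Repair.** For $j=1,\dots,k$: form the empirical model from all outcomes of Phases II and III so far, compute a deterministic optimal policy $\pi_j$ for it, and execute $\pi_j$ for $T$ episodes.
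>
> **IV. Selection.** Apply Median Elimination to the episode returns of $\pi_1,\dots,\pi_k$, with accuracy $\lambda$ and failure probability $\delta/6$. Return the winner.

*Figure 1: The algorithm with a deterministic budget*

The choice of $\gamma$ ensures that $\gamma^6\Lambda\ge1$ and $\gamma^6D\ge1$. Consequently,
$$k\le2\gamma^3D,\qquad T\le\frac{2\gamma\Lambda}{\varepsilon^2}\le\frac{\gamma K}U,\qquad kT\ge\frac{D+\Lambda}{2\lambda^2}. \tag{7}$$

**Lemma 5** *There are absolute constants $C_0$ and $C_1$ such that, if $\varepsilon\le D^{-C_0}$, the algorithm returns with probability at least $1-\delta$ a policy with $\mathtt{err}\le(1+C_1\gamma)\varepsilon$.*

**Proof:** Let $\Pi$ denote factors of the form $(D\ln(e/\varepsilon))^C$, which may change between occurrences. Both $U$ and $1/\gamma$ are at most $\Pi$. We take $C_0$ so large that $\Pi\varepsilon^{1/8}\le\gamma/2$ for each of the finitely many such factors in this subsection and the next. Put
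$$\tau=\varepsilon^{9/8},\qquad\beta=\varepsilon^{1/4},\qquad\ell=\Lambda+\ln\big(4D^2(K+kT)\big)\le\Pi\Lambda .$$

We shall exclude six events, each of probability at most $e^{-\Lambda}=\delta/6$. The first is the failure of (6), and we condition on a pilot that satisfies (6). Call $a$ *heavy* if $\mu(a)\ge\tau$, and *light* otherwise. A primed sum runs over the heavy actions.

*Step 1: Transfer to the true environment.* Let $\pi$ be deterministic. By (5), $\sum_a\rho_a\le U/\gamma$. By (4) and (6), $d^\pi(a)\le(1+\gamma)\tilde d^\pi(a)+2\eta^2/\gamma$. For heavy $a$ this gives $d^\pi(a)/\mu(a)\le(1+\gamma)\rho_a+\Pi\varepsilon^{5/8}$. Hence
$$d^\pi(a)\le\Pi\tau\ \text{ for light }a,\qquad{\sum_a}'\frac{d^\pi(a)}{\mu(a)}\le\frac{3U}\gamma. \tag{8}$$

Let $\sigma_a^2$ be the variance of $r+V^*(y)$ under $a$, and put $s_a^2=\sigma_a^2+\beta$. All values lie in $[-1,1]$ and $|r|\le1/H$, so
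$$\sigma_a^2\le P_a\big((V^*)^2\big)-V^*(x(a))^2+2/H+2\Delta_a .$$
Summing against $d^\pi$, and using $\mathtt{err}(\pi)\le2$ and $H\beta\le1$, gives
$$\sum_ad^\pi(a)s_a^2\le7. \tag{9}$$

Now take $\pi=\pi^*$. Let $u(x)\le w_x$ be the variance of the return from $x$ under $\pi^*$. For $a=\pi^*(x)$, the law of total variance gives $\sigma_a^2=u(x)-P_au$. Apply Lemma 2 with $\theta=1$ and $\Psi_x(s)=u(x)s^2/2$, and then use (6) to replace $\tilde P_a$ by $P_a$. The result is
$$\sum_a\mu(a)\rho_a^2\sigma_a^2\le U+\eta U/\gamma .$$
Since $d^*(a)\le\tilde d^{\pi^*}(a)+2\eta$, heavy actions satisfy $d^*(a)^2/\mu(a)\le(1+\gamma)\mu(a)\rho_a^2+\Pi\varepsilon^{5/8}$. Therefore
$${\sum_a}'\frac{d^*(a)^2s_a^2}{\mu(a)}\le(1+\gamma)U+\Pi\beta\le(1+2\gamma)U. \tag{10}$$

*Step 2: Sample sizes.* The second excluded event is that (3) fails for the outcomes of Phases II and III, for some action and some $n\le K+kT$. The number of executions of an action in Phase II, or in one block of Phase III, is conditionally binomial. The third excluded event is that (F1) fails for one of these $(k+1)D$ counts.

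By (6) and (F1), Phase II then executes each heavy action at least
$$K\big(\sqrt{\mu(a)}-\eta-\sqrt{\ell/K}\big)^2\ \ge\ n_a:=\frac{K\mu(a)}{1+\gamma}$$
times. Note that $n_a\ge\Lambda\varepsilon^{-7/8}\ge\ell$.

Let $N_j(a)$ be the count of $a$ before block $j$, and let $m_j(a)$ be its count during that block. Write $d_j=d^{\pi_j}$. For heavy $a$, (F1), (7) and (8) give
$$Td_j(a)\le2m_j(a)+2\ell,\qquad m_j(a)\le2Td_j(a)+2\ell\le14\,n_a\le14N_j(a). \tag{11}$$

*Step 3: The error of a finalist.* Let $Z_{a,n}=\hat r_a-r_a+(\hat P_a-P_a)V^*$, computed from the first $n$ outcomes of $a$. Define
$$\xi_a^\pm(n)=\min\Big\{\beta,\ \sup_{n'\ge n}(\pm Z_{a,n'})_+\Big\}.$$
These variables are independent across actions. By (F3) and the truncation at $\beta$,
$$\Pr\{\xi^\pm_a(n)>t\}\le\exp\big(-nt^2/(2s_a^2)\big)\qquad\text{for all }t\ge0. \tag{12}$$

Fix $j$. Write $Z_a=Z_{a,N_j(a)}$, and let $\hat d$ denote flows in the empirical model used for block $j$. Apply (2) in that model with $V=V^*$. The empirical value of any $\pi$ is then $V^*(x^0)+\sum_a\hat d^\pi(a)(Z_a-\Delta_a)$. The policy $\pi_j$ is empirically optimal, and $\Delta_a=0$ on the actions of $\pi^*$. Hence
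$$\sum_a\hat d^{\pi_j}(a)\Delta_a\le\sum_a\hat d^{\pi_j}(a)(Z_a)_++\sum_a\hat d^{\pi^*}(a)(-Z_a)_+ .$$

Put $c_a=\min\{1,\ell/N_j(a)\}$. By (8) and Step 2, $\sum_ad^\pi(a)c_a\le\Pi\tau$ for every deterministic $\pi$. By Lemma 3 and (4), each of $d^\pi(a)$ and $\hat d^\pi(a)$ is at most $1+\gamma$ times the other, plus $\Pi\tau$.

We always have $\Delta_a\le2$ and $|Z_a|\le2$, so the light actions contribute at most $\Pi\tau$. For heavy $a$, (3) gives $|Z_a|\le\Pi\varepsilon^{7/16}\le\beta$, so truncating at $\beta$ loses nothing. Since $\Pi\tau\le\gamma\varepsilon$, we obtain
$$\mathtt{err}(\pi_j)\le(1+\gamma)^2\Big[{\sum_a}'d^*(a)\,\xi_a^-(n_a)+{\sum_a}'d_j(a)\,\xi_a^+(N_j(a))\Big]+\gamma\varepsilon. \tag{13}$$

*Step 4: Underestimation of $\pi^*$.* As in [16], we bound the flow-weighted sum directly, with no union bound over actions. Let $g_a$ be independent standard Gaussian vectors in $\mathbb R^2$, so that $\Pr\{\|g_a\|>t\}=e^{-t^2/2}$. By (12), the first sum in (13) is stochastically dominated by
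$${\sum_a}'\alpha_a\|g_a\|,\qquad\alpha_a=d^*(a)s_a/\sqrt{n_a}.$$
This function of $(g_a)$ is $\|\alpha\|_2$-Lipschitz, and its mean is at most $\sqrt2\|\alpha\|_1$. From (10), and from Cauchy–Schwarz with (8) and (9),
$$\|\alpha\|_2^2\le(1+C\gamma)\frac{\varepsilon^2}{2\Lambda},\qquad\|\alpha\|_1^2\le\frac{42\,U}{\gamma K}\le\frac{21\,\varepsilon^2}{\gamma\Lambda}\le21\gamma^2\varepsilon^2 .$$
By (F4), outside a fourth event, the first sum in (13) is at most $(1+C\gamma)\varepsilon$.

*Step 5: Overestimation of the finalists.* As in the analysis of MOSS [1], we charge each action for its excess over a small allowance. Put
$$f_a(n)=\big(\xi_a^+(n)-\lambda s_a^2\big)_+,\qquad Y_a=\sum_{n\ge1}f_a(n).$$
By (12), $\Pr\{f_a(n)>t\}\le e^{-n\lambda^2s_a^2/2}\,e^{-nt^2/(2s_a^2)}$. For every integer $p\ge1$, Minkowski's inequality and comparison with an integral give
$$\|Y_a\|_p\le\sum_{n\ge1}s_a\sqrt{\frac{2p}n}\;e^{-n\lambda^2s_a^2/(2p)}\le\frac{2\sqrt\pi\,p}\lambda\le\frac{4p}\lambda .$$
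Since $p!\ge(p/e)^p$, it follows that $E\exp(\lambda Y_a/(8e))\le2$. The $Y_a$ are independent. Hence, outside a fifth event, $\sum_aY_a\le8e(D+\Lambda)/\lambda$.

If the $i$-th execution of a heavy action falls in block $j$, then $i\le15N_j(a)$ by (11). Since $f_a$ is non-increasing,
$$\sum_jm_j(a)f_a(N_j(a))\le\sum_{i\ge1}f_a(\lceil i/15\rceil)=15Y_a .$$
Combining this with (7), (9) and (11),
$$\frac1k\sum_{j=1}^k{\sum_a}'d_j(a)\,\xi_a^+(N_j(a))\le7\lambda+\frac{30\sum_aY_a}{kT}+\frac{2D\ell}T\le C\lambda .$$

By (13), some finalist has error at most $(1+C\gamma)\varepsilon$. Outside a sixth event, Phase IV loses at most a further $\gamma\varepsilon$. ⋄

### 4.4 Establishing the episode budget

Let $\varepsilon\le D^{-C_0}$. Phase I uses at most $\Pi\Lambda\varepsilon^{-7/4}\le\gamma\Lambda/\varepsilon^2$ episodes, and Phase II uses $K$. By (7) and (F5), Phases III and IV together use at most $C\gamma D\Lambda/\varepsilon^2$. The total is at most
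$$(2W+C\gamma D)\,\Lambda/\varepsilon^2 .$$

For an arbitrary $\varepsilon$, run Figure 1 with $\min\{D^{-C_0},\,\varepsilon/(1+C_1\gamma)\}$ in its place. Lemma 5 makes this run $(\varepsilon,\delta)$-PAC. Its budget is at most
$$(1+C_1\gamma)^2(2W+C\gamma D)\,\Lambda/\varepsilon^2+D^C\Lambda .$$
We have $W\le D$, $\gamma\le1\le\gamma\Lambda$, and $\Lambda=\ln(1/\delta)+\ln6\le4\ln(1/\delta)$. So this budget has the form (1). All computations are polynomial, by Lemmas 1 and 4. We have proved the following.

**Theorem 1** *For every acyclic state space, every $\varepsilon>0$ and every $\delta\in(0,1/2)$, there is an efficient $(\varepsilon,\delta)$-PAC algorithm whose budget is at most (1).*

### 4.5 A sequential variant for every accuracy

The last term of (1) dominates unless $\varepsilon$ is small. When the number of episodes may be random, the additive term can be made independent of $\delta$. We use the guess-and-verify pattern of [9], with a test whose validity comes from Lemma 2.

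**Theorem 2** *For every acyclic state space, every $\varepsilon>0$ and every $\alpha\in(0,1)$, there is an $(\varepsilon,\delta)$-PAC algorithm with polynomial expected running time whose number of episodes $N$ satisfies, in every environment,*
$$E[N]\le(1+\alpha)\,\frac{2(\sqrt W+B)^2}{\varepsilon^2}\ln\frac1\delta+\mathrm{poly}(D,B/\varepsilon,1/\alpha).$$

**Proof:** We may assume $\varepsilon\le2$. Fix $\gamma\le1/4$ and put
$$U=W+2\gamma D,\qquad\zeta=\frac{\gamma^3\varepsilon}{8U},\qquad n=\frac{2\ln(2/\delta)}{(1-\gamma)\varepsilon^2}+\Big(\frac{4D^2}{\gamma\zeta}\Big)^2,$$
$$K=\big\lceil n\sqrt U(\sqrt U+1)\big\rceil,\qquad K'=\big\lceil n(\sqrt U+1)\big\rceil .$$
Then $U/K+1/K'\le1/n$. Repeat the following round, with fresh samples, until it accepts.

1. Apply Lemma 4 with $\eta=\zeta/(10D)$ and $\delta'=\gamma$. For the resulting model, compute an optimal deterministic policy $\tilde\pi$, its value $\tilde v$ at $x^0$, and the flow $\mu$ of Lemma 1.
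2. Execute the policy that realizes $\mu$ for $K$ episodes. Record the transition counts $N(a,y)$ and the reward totals $R(a)$.
3. Execute $\tilde\pi$ for $K'$ episodes.
4. Accept and return $\tilde\pi$ if its average return is at least $\tilde v-\zeta$ and
$$\sum_{a,y}\Big|\frac{N(a,y)}K-\mu(a)\tilde P_a(y)\Big|+\sum_a\Big|\frac{R(a)}K-\mu(a)\tilde r_a\Big|\le\zeta. \tag{14}$$

*A round usually accepts.* Suppose that (6) holds. With the statistics replaced by their expectations, the left side of (14) is at most $5D\eta=\zeta/2$. By (2) and (6), we also have $|V^{\tilde\pi}(x^0)-\tilde v|\le\eta$.

The test involves at most $2D^2$ averages, each of at least $n$ independent variables in $[-1,1]$. Their total absolute deviation has mean at most $2D^2/\sqrt n\le\gamma\zeta/2$. By Markov's inequality it exceeds $\zeta/2$ with probability at most $\gamma$. So a round accepts with probability at least $1-2\gamma\ge1/2$.

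*A poor policy is rarely accepted.* Condition on any pilot, accurate or not, for which $\mathtt{err}(\tilde\pi)>\varepsilon$. Let $G_x$ be the return from $x$ under $\pi^*$ in the true environment, and put
$$\Psi_x(s)=\ln E\exp\big(s(V^*(x)-G_x)\big).$$
These functions satisfy the hypotheses of Lemma 2, because $\Psi_x''$ is the variance of a distribution on $[-\bar v(x),\bar v(x)]$.

Let $\rho_a$ be the ratios of $\pi^*$ in the pilot model. Put $t=n\varepsilon$ and $\theta_a=t\rho_a/K$. Give each transition $(x,a,r,y)$ in step 2 the score
$$\theta_a\big(V^*(x)-r-V^*(y)\big)+\Psi_y(\theta_a)-\Psi_x(\theta_a).$$
If $a=\pi^*(x)$, the exponential of this score has conditional mean 1, by the Markov property. Otherwise $\theta_a=0$ and the score vanishes.

Give each return $G$ in step 3 the score $\theta'(G-V^{\tilde\pi}(x^0))-\theta'^2/2$, with $\theta'=t/K'$. By Hoeffding's lemma, its exponential has mean at most 1. The total score $\Sigma$ therefore satisfies $Ee^\Sigma\le1$.

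The score of step 2 is linear in the statistics $N(a,y)$ and $R(a)$. If the left side of (14) were zero, then (2) and Lemma 2 would bound this score below by
$$t\,(V^*(x^0)-\tilde v)-\frac{t^2U}{2K}.$$
By (5), $\theta_a\le tU/(\gamma K)\le2/\gamma$. So the coefficients of the linear form have magnitude at most $2\theta_a+\theta_a^2/2\le3tU/(\gamma^2K)$. On acceptance, it follows that
$$\Sigma\ \ge\ t\cdot\mathtt{err}(\tilde\pi)-\frac{t^2}2\Big(\frac UK+\frac1{K'}\Big)-\frac{4tU\zeta}{\gamma^2}\ \ge\ (1-\gamma)\frac{n\varepsilon^2}2\ \ge\ \ln\frac2\delta .$$
By Markov's inequality, a round accepts a poor policy with probability at most $\delta/2$.

The rounds are i.i.d., and their expected number is at most $1/(1-2\gamma)\le2$. The algorithm is therefore $(\varepsilon,\delta)$-PAC. Each round uses at most $n(\sqrt U+1)^2+2$ episodes, in addition to a pilot whose length does not depend on $\delta$. Taking $\gamma=\alpha/(CD)$ gives the stated bound. ⋄

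## 5 Establishing the optimality of the constant

We return to the original scale of the rewards. Consider the class of tasks with $H$ layers, at most $S$ states per layer and at most $A$ actions per state. We modify the construction of [5] by placing a waiting action at almost every state, so that nearly all the other actions become alternatives that must be tested separately.

**Theorem 3** *Let $S\ge3$, $A\ge2$ and $m=H-1-\lceil\log_2S\rceil\ge1$. The class contains an environment in which every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$E[N]\ge\frac2{\varepsilon^2}\Big[(S-2)(A-1)\,m\Big(\frac{m^2\bar v^2}3-\varepsilon^2\Big)\ln\frac1{2\delta}-B^2\ln\frac1\delta\Big].$$

**Proof:** A deterministic binary tree leads from $x^0$ to $S-2$ *neutral* states in layer $l_0=\lceil\log_2S\rceil$. Each later layer has $S-2$ neutral states, one *good* state and one *bad* state. A good state pays $\bar v$ and leads to the next good state. A bad state pays $-\bar v$ and leads to the next bad state. All other rewards are zero.

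For $l_0\le l\le H-2$, each neutral state in layer $l$ has one waiting action, which leads to the neutral state with the same index in layer $l+1$. It also has $A-1$ *gambles*, which lead to the good or the bad state of layer $l+1$ with probability $1/2$ each. Such a gamble $a$ yields the total reward $\pm h_a$, where $h_a=(H-1-l)\bar v$.

An episode contains at most one gamble, and a deterministic policy leads to at most one gamble. Let $N_a$ be the number of executions of $a$. Let $p_a$ be the probability that the returned policy leads to $a$. Then $\sum_aN_a\le N$ and $\sum_ap_a\le1$. We may assume $E[N]<\infty$.

For $\varepsilon<\varepsilon'<h_a$, raise the success probability of $a$ to $(1+\varepsilon'/h_a)/2$. In the modified environment, only policies that lead to $a$ are $\varepsilon$-optimal. So one of them is returned with some probability $p_a'\ge1-\delta$. The relative entropy per execution of $a$ is
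$$-\tfrac12\ln\big(1-\varepsilon'^2/h_a^2\big)\le\frac{\varepsilon'^2}{2(h_a^2-\varepsilon'^2)} .$$
By the chain rule and data processing for relative entropy [10, 5], $E[N_a]$ times this quantity is at least
$$\mathrm{kl}(p_a,p'_a)\ge(1-p_a)\ln(1/\delta)-\ln2 .$$
Letting $\varepsilon'\downarrow\varepsilon$, we obtain for every gamble
$$E[N_a]\ge\frac{2(h_a^2-\varepsilon^2)_+}{\varepsilon^2}\Big[\ln\frac1{2\delta}-p_a\ln\frac1\delta\Big].$$
Sum over the gambles, using $h_a\le B$ and $\sum_{j=1}^mj^2\ge m^3/3$. ⋄

When $\varepsilon<m\bar v/2$, every state in these environments is reached by a fixed route with probability at least $1/4$. The bound therefore also holds under the side information assumed in [15].

Let $N^*$ be the least budget of an $(\varepsilon,\delta)$-PAC algorithm over the class. Let $\bar N^*\le N^*$ be the least worst-case expected number of episodes. Put
$$N_0=\frac23\,\frac{S(A-1)H^3\bar v^2}{\varepsilon^2}\,\ln\frac1\delta .$$

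**Corollary 1** *There is an absolute constant $C$, and for every $\alpha\in(0,1)$ a number $n_0$, such that the following hold whenever $A\ge2$, $S\ge n_0$ and $H\ge n_0\ln S$.*

1. *If $\delta\le1/n_0$ and $\varepsilon\le B(SAH)^{-C}$, then $(1-\alpha)N_0\le\bar N^*\le N^*\le(1+\alpha)N_0$.*
2. *If $\varepsilon\le B/n_0$, then $(1-\alpha)N_0\le\bar N^*\le(1+\alpha)N_0$ for all sufficiently small $\delta$.*

**Proof:** Over the class, $D\le SAH$ and $W\le\bar v^2\big(AH^2+S(A-1)H^3/3\big)$. The bound (1) increases with $D$ and $W$, and $SAH\cdot B^2\le2S(A-1)H^3\bar v^2$. Theorems 1 and 2 therefore give the upper bounds in items 1 and 2, respectively.

As $n_0\to\infty$, the ratios $(S-2)/S$, $m/H$ and $\ln(1/(2\delta))/\ln(1/\delta)$ tend to 1, and $\varepsilon/B$ tends to 0. Theorem 3 then gives the lower bounds. ⋄

In the usual finite-horizon model no layer is skipped, and the environments of Theorem 3 have this form. Rewards in $[0,1]$ can then be shifted to $[-1/2,1/2]$ without changing the error of any policy. Setting $\bar v=1/2$ turns $N_0$ into $\frac16S(A-1)H^3\varepsilon^{-2}\ln(1/\delta)$.

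## 6 Conclusions

For large acyclic tasks, the worst-case cost of PAC learning is $2W\varepsilon^{-2}\ln(1/\delta)$ to first order, and efficient algorithms attain it. Each state contributes the squared bound on its remaining reward once for every action but one. With two actions per state, this halves the cost suggested by counting all actions. Unknown routes and random transitions add nothing to the leading term.

The result has three limitations:

- The algorithms estimate a model, whereas the algorithm of [15] is direct.
- The additive terms are polynomials of high degree. When neither $\varepsilon$ nor $\delta$ is small, the bounds of [16, 17] can be better.
- The constant is not determined for a fixed $\delta$ or for narrow state spaces. For a deterministic budget, it is determined only when $\varepsilon$ is polynomially small.
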